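# Quantum memory and estimation rates in system identification for quantum Markov chains with mixed input

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a mixing quantum Markov chain has a pure input, its quantum Fisher information rate can be reached by measuring the output atoms as they emerge. We show that this fails for mixed inputs, and that even the rate of estimation can be lost. We construct a chain with a 24-dimensional cavity, a full rank input state and an interaction $We^{-i\theta H}$ with known $W$ and $H$. It mixes uniformly in $\theta$, and for a suitable initial state its first $n$ output atoms have quantum Fisher information $n/8$. For adaptive detectors with a $q$-dimensional quantum memory and unlimited classical memory, the best Fisher information at $\theta=0$ has exact order $\min\{n,q\}$, and the minimax mean square error over $\theta\in[0,1]$ has exact order $(n\min\{n,q\})^{-1/2}$. The same holds for measurements which are separable over blocks of $q$ consecutive atoms. In a second family of stationary chains, of fixed dimensions and mixing rate, the input can be chosen so that a memory of any given size captures an arbitrarily small fraction of the quantum Fisher information at every $\theta$.

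## I. Introduction

The quantum Fisher information limits the precision with which a parameter can be estimated [1]. For one parameter and independent copies of a state, the limit is reached asymptotically by measuring the copies one at a time. The output of an open system is correlated, and it is much less clear what apparatus is needed to read it optimally.

Guţă [2] studied this problem for quantum Markov chains. Identically prepared $d$-level atoms cross a $k$-dimensional cavity one after another, interact with it through a unitary $U_\theta$, and are then available for measurement. For a pure input and a mixing cavity, he proved that the joint state is locally asymptotically normal (LAN) and computed its quantum Fisher information per atom. He also showed that time averages of a repeated measurement generically estimate $\theta$ with error of order $n^{-1/2}$, though with a worse constant. He expected the optimal measurement to be non-separable and perhaps impractical.

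Later work showed that pure inputs are more benign. Adaptive local measurements saturate the quantum Cramér-Rao bound for any one-parameter pure state model [3]. For Markov dynamics one can post-process the output with a *coherent absorber*, an auxiliary system of the same size as the cavity, and then measure the atoms separately [4–6]. Most recently, Headley and Cabot [7] attained the quantum Fisher information rate at a reference value of $\theta$ with no auxiliary quantum system. The mixed state case is left open in [7] and in [8], where absorber-type schemes are suggested as a possible route.

How far do these results extend? If the input atoms are mixed, is there still an optimal detector of fixed size, or at least one that loses only a constant factor?

The answer to both is negative. We construct a single chain with a full rank input whose quantum model is as simple as possible: by Theorem 3 it is equivalent to about $n/2$ independent qubits. Theorem 4 shows that a detector with quantum memory of dimension $q$ nevertheless has minimax risk

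$$
\inf_{\text{detector},\,\hat\theta_n}\ \sup_{\theta\in[0,1]}\mathbb E_\theta(\hat\theta_n-\theta)^2\ \asymp\ \frac{1}{\sqrt{n\min\{n,q\}}}, \tag{1}
$$

where $\asymp$ means equality up to absolute constant factors. Every fixed absorber, followed by any adaptive measurement, therefore has worst case error of order at least $n^{-1/4}$. To recover $n^{-1/2}$, a memory of $\log_2 n-O(1)$ qubits is necessary and sufficient. The same law holds for measurements which are separable over blocks of $q$ consecutive atoms. The expectation expressed in [2] is thus correct once mixed inputs are allowed.

Our setting differs from that of [2] in two ways. The input is mixed, and the interaction $U_\theta=We^{-i\theta H}$ contains a known unitary $W$, as is allowed in [5, 6]. The lower bound in (1) comes from small values of $\theta$. Theorem 5 complements it with an unbounded loss at every $\theta$, for an input state chosen according to $q$.

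The construction draws on two ideas from quantum cryptography. The first is to announce a basis only after a memory bound has applied. Ballester, Wehner and Winter [9] showed that, with three bases, *perfect* prediction of a Boolean function can require storing every qubit. We need a constant loss, for a function which a fixed cavity can compute, and in a form which can be iterated. This is Theorem 2. Its proof uses an expansion property of three shallow Clifford circuits; quantum expanders of constant depth in one dimension were constructed in [10]. The second idea is data hiding [11]. It has been applied to sensing in [12], and the need for entangled measurements to read long-range information is the subject of [13].

Quantum memory lower bounds are also known for learning from independent copies of states of growing dimension [14, 15], and process discrimination with bounded memory is studied in [16]. In (1) the source is fixed, there is one parameter, and only the observation time grows.

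Section II defines the measurement classes and Section III describes the chain. The main results are in Section IV, and Section V gives the second example.

## II. Restricted measurements and statistical distances

### A. Two classes of measurements

Throughout, $q=2^m$ with $m\ge0$ an integer, and measurements have finitely many outcomes.

A *detector with memory $q$* holds a quantum system $\mathbb C^q$ and a classical record. When an atom arrives, it applies an arbitrary instrument from memory and atom to memory, and appends the outcome to the record. The instrument may depend on $n$, on the time and on the whole record. After $n$ atoms the memory is measured. The detector does not act on the cavity or on the input. Repeated and adaptive single-atom measurements have $q=1$, and the absorber schemes are included as soon as $q\ge k$.

A measurement is *$q$-separable* if the atoms can be divided into blocks of at most $q$ consecutive atoms so that every POVM element is a sum of tensor products of positive operators on the blocks. This includes all local operations on the blocks with classical communication, in any order. For $q\ge n$ there is no restriction.

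We write $\mathbb P_\theta$ for the distribution of all outcomes and $I^{(n)}(\theta)$ for its Fisher information. The quantum Fisher information of the $n$ output atoms is $F^{(n)}(\theta)$.

### B. Contraction of a weighted norm

For a state $\omega$ and selfadjoint operators $X,X'$ supported in the support of $\omega$, let

$$
\langle X,X'\rangle_\omega={\rm Tr}(\omega^{-1/2}X\omega^{-1/2}X'),\qquad \|X\|_\omega^2=\langle X,X\rangle_\omega .
$$

This inner product is multiplicative on tensor products. The next theorem adapts to a difference of two maps an argument used for the quantum $\chi^2$-divergence in [17].

**Theorem 1.** *Let $\Lambda_\pm$ be completely positive maps such that $\Lambda=\Lambda_++\Lambda_-$ preserves the trace, and put $\Delta=\Lambda_+-\Lambda_-$. Suppose that $\|\Delta X\|_1\le\lambda\|X\|_1$ for all selfadjoint $X$. Then for every state $\omega$ and every selfadjoint $X$ supported in its support,*

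$$
\|\Delta X\|^2_{\Lambda\omega}\le\lambda\|X\|^2_\omega .
$$

*Proof.* Put $\omega'=\Lambda\omega$. The adjoint of $\Lambda_\pm$ with respect to the two weighted inner products is

$$
\Lambda_\pm^\sharp(Z)=\omega^{1/2}\Lambda_\pm^*\big(\omega'^{-1/2}Z\,\omega'^{-1/2}\big)\,\omega^{1/2}.
$$

These maps are positive, and their sum preserves the trace of operators supported in the support of $\omega'$. Splitting $Z$ into positive and negative parts shows that $\Delta^\sharp=\Lambda_+^\sharp-\Lambda_-^\sharp$ does not increase the trace norm. Hence every eigenvalue of $\Delta^\sharp\Delta$ is at most $\lambda$. The largest one is the squared norm of $\Delta$. ∎

With $\Lambda_-=0$ and $\lambda=1$, the theorem says that channels do not increase the norm. By Jensen's inequality, the outcome distributions of any measurement on the states $\rho$ and $\omega$ then have relative entropy

$$
D(\mathbb P_\rho\|\mathbb P_\omega)\le\log\|\rho\|_\omega^2 . \tag{2}
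$$

## III. A mixing quantum Markov chain

The chain writes $\pm\theta$ on some of the atoms. The sign is determined by the rest of the output, but in a form which is costly to read.

Let $\sigma_0=\mathbf 1,\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and define

$$
\rho_\theta=\tfrac12\mathbf 1+\tfrac14(\cos\theta\,\sigma_3+\sin\theta\,\sigma_1).
$$

The cavity consists of a *sign* qubit $Y$, a *key* $K$ with basis $|s\rangle$, $s=1,2,3$, and two buffer qubits $B,R$. An atom consists of a *label* with five values (link, cut$_0,\dots,$ cut$_3$), a qubit $A$, a key $K'$, a *data* qubit $B'$ and a *pair* of qubits $R',R''$. Thus $k=24$ and $d=240$.

The input state is a product. The label is diagonal, with weight $1/2$ on link and $1/8$ on each cut. The qubit $A$ is in the state $\rho_0$, and the other registers are maximally mixed.

The interaction is $U_\theta=We^{-i\theta H}$ with

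$$
H=\tfrac12\,\Pi_{\rm cut}\otimes\sigma_2^A\otimes\sigma_3^Y,
$$

where $\Pi_{\rm cut}$ projects onto the four cut labels. The unitary $W$ is controlled by the label.

* **Link.** With $s$ the value of $K$, apply $\sigma_1$ to $Y$ if $\sigma_s=-1$ on both $B$ and $B'$. Apply $\sigma_1$ to $Y$ if $R'R''$ is in the singlet state. Both are controlled unitaries. Then swap $B\leftrightarrow B'$ and $R\leftrightarrow R''$.
* **Cut$_j$.** Swap $K\leftrightarrow K'$, $B\leftrightarrow B'$ and $R\leftrightarrow R''$, and apply $\sigma_j$ to $Y$.

Averaged over $j$, a cut leaves the cavity maximally mixed, while a link preserves that state. The transition operator therefore satisfies

$$
\|T_\theta^n(\rho)-\mathbf 1/24\|_1\le2^{1-n}\qquad\text{for all }\rho,\ \theta. \tag{3}
$$

We consider two initial states: the stationary state, and the state with *known sign*, $|0\rangle\langle0|_Y\otimes\mathbf 1/12$.

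The labels divide the atoms into *epochs*, each made of $\ell\ge0$ links followed by a cut. The lengths are independent, with ${\rm Prob}(\ell\ge j)=2^{-j}$. During an epoch the cavity holds one uniformly random key $s$, which leaves in the cut atom.

The epoch involves $\ell+1$ maximally mixed data qubits: the one initially in $B$, and the $\ell$ brought by the links. The $j$th leaves in the $j$th atom of the epoch. They serve only as controls in the eigenbasis of $\sigma_s$, so we may regard them as uniform bits $x_1,\dots,x_{\ell+1}$ written in that basis. Likewise, the pair brought by a link may be regarded as a uniformly random Bell state. Its two halves leave in that atom and the next.

The qubit $A$ of the $i$th cut atom, which we call the $i$th *signal*, leaves in the state $\rho_{y_i\theta}$, where

$$
y_i=\eta_i\,(-1)^{f_i}\,y_{i-1},\qquad f_i=x_1x_2+x_2x_3+\dots+x_\ell x_{\ell+1}. \tag{4}
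$$

Here $f_i$ is computed from the data of epoch $i$. The sign $\eta_i$ is determined by the number of singlets in that epoch and by the label of the preceding cut, if there is one. The initial sign $y_0$ is uniform in the stationary case and equals $1$ for known sign. All remaining output registers are in fixed states, independent of everything else.

In the basis $s$, the parity $(-1)^{f}$ is the eigenvalue of

$$
G_s=\prod_{j=1}^{\ell}\big(\mathbf 1-2\,\Pi_s^{(j)}\Pi_s^{(j+1)}\big),\qquad \Pi_s=\tfrac12(\mathbf 1-\sigma_s).
$$

The state of data and key, weighted by this parity, is

$$
\Gamma_\ell=\frac1{3\cdot2^{\ell+1}}\sum_{s=1}^3G_s\otimes|s\rangle\langle s|,\qquad\|\Gamma_\ell\|_1=1 .
$$

A detector receives $\ell$ data qubits before the key. The next theorem, proved in the appendix, says that saving even one qubit of storage loses a fixed fraction of the information on the parity, whatever the value of $\ell$.

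**Theorem 2.** *Let $\mathcal D$ be a channel acting on a finite dimensional system $\mathcal H$ and the first $\ell\geq 1$ data qubits, with Kraus operators of rank at most $2^{\ell-1}$. Then for all selfadjoint $X$ on $\mathcal H$,*

$$
\|(\mathcal D\otimes{\rm id})(X\otimes\Gamma_\ell)\|_1\le\lambda\|X\|_1,\qquad \lambda:=\frac{1+\sqrt2}{\sqrt6}<1-\frac1{70}.
$$

## IV. Main results

We first find the information contained in the output, and then the part of it which restricted measurements can reach.

### A. Quantum Fisher information

**Theorem 3.** *For the initial state with known sign, the output of $n$ atoms is equivalent, through $\theta$-independent channels in both directions, to $N$ copies of $\rho_\theta$, where $N\sim{\rm Bin}(n,1/2)$ is observed. In particular $F^{(n)}(\theta)=n/8$ for all $\theta$.*

The LAN theory of independent qubits [18] therefore applies, and nothing in the quantum model singles out $\theta=0$.

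*Proof.* Read the labels. *Decode* each complete epoch: read its key, measure its data in the corresponding basis, and measure its pairs in the Bell basis. By (4) this gives all the signs $y_i$. Applying $\sigma_3$ to the signals with $y_i=-1$ produces $\rho_\theta^{\otimes N}$. Conversely, given $N$, one can sample all the classical variables and rebuild the output. Each copy of $\rho_\theta$ has quantum Fisher information $1/4$. ∎

### B. Bounded memory and separable measurements

**Theorem 4.** *For the chain of Section III, let $\mathcal M_q$ be either the class of detectors with memory $q$ or the class of $q$-separable measurements, and put $r=\min\{n,q\}$. The following hold for all $n$ and $q$, with absolute constants $c_1,c_2>0$.*

*(i) For the initial state with known sign,*

$$
c_1r\le\sup_{\mathcal M_q}I^{(n)}(0)\le c_2r .
$$

*(ii) For either initial state,*

$$
\frac{c_1}{\sqrt{nr}}\le\inf_{\mathcal M_q,\,\hat\theta_n}\ \sup_{\theta\in[0,1]}\mathbb E_\theta(\hat\theta_n-\theta)^2\le\frac{c_2}{\sqrt{nr}} .
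$$

By (i), a detector of fixed size collects a *bounded total* amount of Fisher information at $\theta=0$, even if it is designed for that point, whereas the output contains $n/8$. By (ii), applied to $q$-separable measurements with $q\ge n$, unrestricted measurements have risk of order $1/n$.

Both impossibility statements follow from the inequality

$$
D(\mathbb P_\theta\|\mathbb P_0)\le560\,(\theta^2r+\theta^4nr),\qquad|\theta|\le1, \tag{5}
$$

which we prove for all measurements in $\mathcal M_q$ and both initial states. Indeed, $D(\mathbb P_\theta\|\mathbb P_0)=\theta^2I^{(n)}(0)/2+o(\theta^2)$, so (5) gives the upper bound in (i). For $\theta^2=1/(2000\sqrt{nr})$, the right side of (5) is below $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$. Hence any estimator errs by at least $\theta/2$ with probability at least $1/4$ at one of the points $0,\theta$. This is the lower bound in (ii).

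*Proof of Theorem 4.* We establish (5) in three steps, and then construct measurements which match the bounds.

**Step 1: one signal.** Write $\rho_{\pm\theta}=e\pm o$, with $e$ diagonal and $o=\frac14\sin\theta\,\sigma_1$. Then $\langle e,o\rangle_{\rho_0}=0$ and

$$
\alpha:=\|e\|^2_{\rho_0}=1+\frac{(1-\cos\theta)^2}{3}\le1+\theta^4,\qquad
\beta:=\|o\|^2_{\rho_0}=\frac{\sin^2\theta}{2\sqrt3}\le\theta^2 . \tag{6}
$$

Relative entropy is jointly convex, so in upper bounds we may condition on classical variables whose law does not depend on $\theta$. Conditioning on all of them and using (2) gives $D(\mathbb P_\theta\|\mathbb P_0)\le n(\theta^2+\theta^4)$ for every measurement. This proves (5) for $q\ge n$. In Steps 2 and 3 we assume $q<n$.

**Step 2: detectors with memory $q$.** Let the chain run for $n$ epochs, with the detector ignoring all atoms after the $n$th. Condition on the labels and the Bell states.

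After $i$ epochs, let $\omega_\pm$ be the subnormalised state of memory and record on the event that $\sigma_3^Y=\pm1$. Put

$$
\omega=\omega_++\omega_-,\qquad\delta=\omega_+-\omega_-,
$$

and let $\omega^0$ be the value of $\omega$ at $\theta=0$. Since $\rho_{\pm\theta}\le3\rho_0$, both $\omega$ and $\delta$ are supported in the support of $\omega^0$. Define

$$
a_i=\|\omega\|^2_{\omega^0},\qquad b_i=\|\delta\|^2_{\omega^0}.
$$

The first quantity measures the evidence against $\theta=0$, and the second what the detector knows about the sign. Initially $a_0=1$ and $b_0\le1$. We follow them through the three stages of an epoch.

First, the detector processes the $\ell$ link atoms and receives all of the cut atom except the signal. Let $\Lambda_\pm$ be this operation restricted to the event $(-1)^f=\pm1$. It depends neither on $\theta$ nor on the sign. In the notation of Theorem 1,

$$
\omega\mapsto\Lambda\omega,\qquad\omega^0\mapsto\Lambda\omega^0,\qquad\delta\mapsto\pm\Delta\delta .
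$$

Up to a tensor factor which is a fixed state, $\Delta X=(\mathcal D\otimes{\rm id})(X\otimes\Gamma_\ell)$. Here $\mathcal D$ prepares the pairs and the other non-data registers of the link atoms, and runs the detector on those atoms. Its output consists of the classical record, the memory and one half of the last pair. It therefore has Kraus operators of rank at most $2q$.

If $\ell\ge m+2$, Theorems 1 and 2 show that $b$ is multiplied by at most $\lambda$. For any $\ell$, neither $a$ nor $b$ increases. Accordingly, let $\lambda_i=\lambda$ if epoch $i$ has $\ell\ge m+2$, and $\lambda_i=1$ otherwise.

Second, the signal is appended:

$$
\omega\mapsto\omega\otimes e+\delta\otimes o,\qquad\delta\mapsto\delta\otimes e+\omega\otimes o,\qquad\omega^0\mapsto\omega^0\otimes\rho_0 .
$$

By the orthogonality of $e$ and $o$, this sends $(a,b)$ to $(\alpha a+\beta b,\ \alpha b+\beta a)$.

Third, the detector processes the cut atom, which cannot increase either norm. The Pauli operator applied to $Y$ at most changes the sign of $\delta$.

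Combining the stages with (6), we obtain

$$
a_i\le(1+\theta^4)(a_{i-1}+\theta^2\lambda_ib_{i-1}),\qquad
b_i\le(1+\theta^4)(\lambda_ib_{i-1}+\theta^2a_{i-1}).
$$

Now average over labels and Bell states. The variable $\lambda_i$ is independent of $(a_{i-1},b_{i-1})$, and ${\rm Prob}(\ell\ge m+2)=1/(4q)$. Thus

$$
\mathbb E\lambda_i\le1-\gamma,\qquad\gamma:=\frac1{280\,q}. \tag{7}
$$

Since $(1-\gamma)(1+1/\gamma)\le1/\gamma$, the quantity $v_i=\mathbb E(a_i+\theta^2b_i/\gamma)$ satisfies

$$
v_i\le(1+\theta^4)(1+\theta^4/\gamma)\,v_{i-1}.
$$

By (2) and Jensen's inequality,

$$
D(\mathbb P_\theta\|\mathbb P_0)\le\log\mathbb Ea_n\le\log v_n\le\frac{\theta^2+2n\theta^4}{\gamma},
$$

which implies (5).

**Step 3: $q$-separable measurements.** Call the pair brought by a link *split* if its halves leave in different blocks. Let $P_{\rm sym}$ and $P_{\rm as}$ be the triplet and singlet projections. The pair, together with its action on the sign, can be rewritten as

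$$
\tfrac14P_{\rm sym}\otimes[\text{keep}]+\tfrac14P_{\rm as}\otimes[\text{flip}]
=\frac12\,\frac{P_{\rm sym}-P_{\rm as}}2\otimes[\text{keep}]
+\frac12\,P_{\rm as}\otimes\frac{[\text{keep}]+[\text{flip}]}2 .
$$

Expand the output in this way at every split pair, and call the second alternative an *erasure*. The operator $(P_{\rm sym}-P_{\rm as})/2$ is not positive, but its partial transpose is a Bell state.

Fix the labels, keys, data, unsplit Bell states, $y_0$ and the set of erasures. The blocks lie on a line, so we can transpose a subset of them in such a way that every non-erased split pair has exactly one half transposed, and every erased pair has both or neither. This turns the operator on the non-signal registers into a state. It leaves the signals unchanged, because $\rho_{\pm\theta}$ are real matrices. It also turns the separable POVM into another POVM. Consequently $\mathbb P_\theta$ is a mixture, with $\theta$-independent weights, of distributions obtained by measuring the signals alone.

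In each term, the erasures divide the signals into runs. The $M_0$ signals before the first erasure have known signs. The later runs, of sizes $M_1,M_2,\dots$, have independent uniform overall signs. Up to known conjugations by $\sigma_3$, which fix $\rho_0$, such a run is in the state $\frac12(\rho_\theta^{\otimes M}+\rho_{-\theta}^{\otimes M})$. Its squared norm is

$$
\frac{(\alpha+\beta)^M+(\alpha-\beta)^M}2\le\alpha^M\cosh(M\beta)\le\exp\big(M\theta^4+M^2\theta^4/2\big).
$$

Convexity and (2) give

$$
D(\mathbb P_\theta\|\mathbb P_0)\le n\theta^4+\theta^2\,\mathbb EM_0+\frac{\theta^4}2\,\mathbb E\sum_{j\ge1}M_j^2 .
$$

Each block boundary independently carries an erasure with probability $1/4$. Two atoms at distance $j$ therefore have no erasure between them with probability at most $(3/4)^{\lfloor j/q\rfloor}$, and these numbers sum over $j\geq0$ to $4q$. Hence $\mathbb EM_0\le4q$ and $\mathbb E\sum_j M_j^2\le8nq$, which completes the proof of (5).

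**Step 4: matching measurements.** An epoch with $\ell=0$ needs no decoding. A detector with $m\ge1$ qubits can hold $m-1$ data qubits and half a pair. So for every $m\ge0$ there is a detector which fails to decode an epoch only if $\ell\ge\max\{m,1\}$, an event of probability at most $1/q$. Separate measurements on blocks of $q$ atoms can decode every epoch which lies within a block. In either case, the number $J$ of complete epochs left undecoded has $\mathbb EJ\le n/q$.

Measure $\sigma_1$ on each signal, with outcome $z_i$. Given the classical variables, the products $y_iz_i$ are independent signs with mean $t=\frac12\sin\theta$.

For (i), each signal preceding the first undecoded epoch has known $y_i$ and contributes Fisher information $1/4$ at $\theta=0$. For $j\le r$, atom $j$ carries such a signal with probability at least $\frac12(1-(j-1)/q)$. Summing over $j$ gives $I^{(n)}(0)\ge r/16$.

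For (ii), the undecoded epochs divide the signals into at most $J+1$ non-empty runs, of sizes $M_j$. Within a run the products $y_iy_{i'}$ are known. Put $Q=\sum_jM_j(M_j-1)$ and, if $Q>0$,

$$
u=\frac1Q\sum_{\rm runs}\ \sum_{i\ne i'}y_iy_{i'}z_iz_{i'} .
$$

Given the labels, $u$ has mean $t^2$ and variance at most

$$
\frac{4t^2\sum_jM_j(M_j-1)^2+2Q}{Q^2}\le\frac{4t^2}{\sqrt Q}+\frac2Q .
$$

The estimator $\hat t=\sqrt{\max\{u,0\}}$ satisfies both $(\hat t-t)^2\le|u-t^2|$ and $t^2(\hat t-t)^2\le(u-t^2)^2$. Use the first inequality when $t^2\le Q^{-1/2}$ and the second otherwise. In both cases the conditional mean square error is at most $6/\sqrt Q$.

Set $\hat\theta_n=\arcsin\min\{2\hat t,\sin1\}$, or $\hat\theta_n=0$ if $Q=0$. Its error is at most $1$, and at most $4|\hat t-t|$ when $Q>0$.

Finally, let $N'=\sum_j(M_j-1)$. The Cauchy-Schwarz inequality gives $Q\ge N'^2/(J+1)$. Two adjacent cut atoms always belong to the same run, so $N'$ dominates a ${\rm Bin}(\lfloor n/2\rfloor,1/4)$ variable. By Chebyshev's inequality, $N'\ge n/16$ except with probability $O(1/n)$. The risk is therefore

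$$
O\left(\frac{\sqrt{1+n/q}}n\right)=O\left(\frac1{\sqrt{nr}}\right),
$$

uniformly over $\theta\in[0,1]$. ∎

## V. Example: loss at every value of the parameter

In Theorem 4 the difficulty arises at weak coupling. We now modify the chain so that the loss is present at all $\theta$, in the stationary regime.

Fix $0<\varepsilon<1$. Give each cut label weight $(1-\varepsilon)/8$, and add four labels reset$_j$ of weight $\varepsilon/8$. On reset$_j$, the unitary $W$ swaps $Y\leftrightarrow A$ and then acts as on cut$_j$. Prepare $A$ in the state $|0\rangle$, and take

$$
H=\tfrac12(\mathbf 1-\Pi_{\rm link})\otimes\sigma_1^Y .
$$

The qubit $Y$ now accumulates a rotation and is released at each reset. Only the input state depends on $\varepsilon$, and the mixing bound (3) still holds.

**Theorem 5.** *For this chain, started in its stationary state, $F^{(n)}(\theta)/n\to1/2$ for every $\theta$. Every detector with memory $q$ satisfies*

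$$
I^{(n)}(\theta)\le(280\,q\,\varepsilon)^2\,n\qquad\text{for all }\theta\text{ and }n .
$$

Thus the memory needed to capture any fixed fraction of the quantum Fisher information cannot be bounded in terms of the dimensions, the mixing rate and the information rate.

*Proof.* Epochs now end with a cut or a reset. An *episode* consists of the atoms after one reset, up to and including the next. It contains $L$ epochs, where $L$ is geometric with mean $1/\varepsilon$.

Commute all Pauli operators past the rotations. Up to a Pauli operator determined by labels and Bell states, the qubit released at the end of the episode is in the state

$$
\sigma_1^w\psi_\theta,\qquad\psi_\theta=e^{-i\theta S\sigma_1/2}|0\rangle,\qquad w=f_1+\dots+f_L .
$$

Here $S$ is a sum of $L$ signs determined by the labels. Given $L$ and the epoch lengths, these signs are independent and uniform. No other part of the output depends on $\theta$, because the first reset releases a maximally mixed qubit.

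Decoding as in Theorem 3 shows that $F^{(n)}(\theta)$ is the expected sum of $S^2$ over complete episodes. Since $\mathbb ES^2=1/\varepsilon$ and an episode has mean length $2/\varepsilon$, the renewal-reward theorem gives the limit $1/2$.

For the detector, condition on the labels and Bell states, which can only increase the average Fisher information. Let $\omega_\theta$ be the state of memory and record at the start of an episode. Just before the last atom is processed, the detector and that atom are, up to a known unitary, in the state

$$
\tilde\omega_\theta=\Lambda_+(\omega_\theta)\otimes|\psi_\theta\rangle\langle\psi_\theta|+\Lambda_-(\omega_\theta)\otimes\sigma_1|\psi_\theta\rangle\langle\psi_\theta|\sigma_1,
$$

where $\Lambda_\pm$ correspond to even and odd $w$. We claim that the quantum Fisher informations satisfy

$$
F(\tilde\omega_\theta)\le F(\omega_\theta)+2S^2\,\|(\Lambda_+-\Lambda_-)(\omega_\theta)\|_1 . \tag{8}
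$$

We use the purification method [19]. If $\Psi$ purifies $\rho$, and $|\Psi'\rangle\langle\Psi|+|\Psi\rangle\langle\Psi'|$ has partial trace $\dot\rho$, then $F\le4\|\Psi'\|^2$. Equality holds for $\Psi'=\mathcal L\Psi/2$, where $\mathcal L$ is the symmetric logarithmic derivative.

Choose $\Omega,\Omega'$ giving equality for $\omega_\theta$. An isometric dilation of the instrument $\Lambda_\pm$ maps $\Omega$ to $|+\rangle\Omega_++|-\rangle\Omega_-$, and similarly for $\Omega'$. The orthonormal flags $|\pm\rangle$ belong to the environment. Then

$$
\Psi=|+\rangle\,\Omega_+\otimes\psi_\theta+|-\rangle\,\Omega_-\otimes\sigma_1\psi_\theta
$$

purifies $\tilde\omega_\theta$. Let $\Xi$ be the same expression with $\Omega'_\pm$ in place of $\Omega_\pm$. For any selfadjoint $h$ on the environment, an admissible derivative is

$$
\Psi'=\Xi-\tfrac{iS}2(\sigma_1-h)\Psi .
$$

Put $\nu=2\|\sqrt{\Lambda_+\omega_\theta}\sqrt{\Lambda_-\omega_\theta}\|_1$. Uhlmann's theorem provides a unitary $V$ on the purifying systems with $\langle\Omega_-|V\Omega_+\rangle=\nu/2$. Take

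$$
h=\nu\big(|-\rangle\langle+|\otimes V+|+\rangle\langle-|\otimes V^*\big).
$$

Since $\psi_\theta\perp\sigma_1\psi_\theta$, the vector $(\sigma_1-h)\Psi$ is orthogonal to $\Xi$. Its squared norm is $1-2\nu^2+\nu^2=1-\nu^2$. Therefore $F(\tilde\omega_\theta)\le F(\omega_\theta)+S^2(1-\nu^2)$. The Powers-Størmer inequality $\|\sqrt X-\sqrt{X'}\|_2^2\le\|X-X'\|_1$ gives $1-\nu\le\|(\Lambda_+-\Lambda_-)(\omega_\theta)\|_1$, and (8) follows.

The parity of $w$ is the product of the epoch parities. Hence $\Lambda_+-\Lambda_-$ is a composition of channels and of the single-epoch maps $\Delta$ of Step 2. By Theorem 2, the trace norm in (8) is at most $\lambda_1\cdots\lambda_L$. By (7), the expected gain from one episode is at most

$$
2\sum_{L\ge1}\varepsilon L(1-\gamma)^L\le\frac{2\varepsilon}{\gamma^2}.
$$

Each atom is a reset with probability $\varepsilon/2$, independently of the episode which follows it. The detector's own operations cannot increase the quantum Fisher information. Summing the gains gives $I^{(n)}(\theta)\le n\varepsilon^2/\gamma^2$. ∎

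## VI. Conclusions and outlook

For pure inputs, the bound found in [2] can be attained by a small detector. For mixed inputs, rapid mixing and asymptotic normality of the output give no such guarantee. In the chain of Section III, the worst case error of the best detector moves from $n^{-1/4}$ to $n^{-1/2}$ as the memory dimension grows from $1$ to $n$. A mixed input can be viewed as a pure input of which one part is never observed. The examples therefore also exclude a general finite absorber construction for the discrete time analogue of the sensors with unmonitored channels considered in [8].

The chains were designed for the proof, and their dimensions have not been optimised. We do not know whether the same loss occurs in a physically natural model, such as a maser with thermal atoms, or for an interaction exactly of the form $e^{-i\theta H}$. Another open question is whether $O(\log n)$ qubits of memory suffice to reach the optimal rate for every uniformly mixing finite chain. Theorem 4 shows that no smaller order can suffice in general.

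## Appendix: Proof of Theorem 2

Let ${\rm tr}$ be the normalised trace on the $\ell+1$ data qubits. We first show that every selfadjoint $Z$ which acts trivially on the last qubit satisfies

$$
\frac13\sum_s{\rm tr}(ZG_sZG_s)\le\kappa\,{\rm tr}(Z^2)+(1-\kappa)({\rm tr}Z)^2,\qquad\kappa=\frac{2\sqrt2}3 . \tag{9}
$$

The argument is the usual weighted estimate for the spectral radius of the three-regular tree.

Conjugation by $G_s$ fixes $\sigma_s^{(j)}$. For $s'\in\{1,2,3\}$ different from $s$, it multiplies $\sigma_{s'}^{(j)}$ by $\sigma_s$ on the neighbouring sites. Up to signs, it therefore induces an involution $P\mapsto P_s$ of the non-identity Pauli strings.

Let $h(P)$ be the position of the last non-identity factor of $P$. No conjugation raises $h$ by more than one. Since each is an involution, none lowers it by more than one. If $h(P)\le\ell$, the two values of $s$ which differ from the last factor of $P$ give $h(P_s)=h(P)+1$. For such $P$,

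$$
\sum_s2^{(h(P)-h(P_s))/2}\le\frac2{\sqrt2}+\sqrt2=2\sqrt2 .
$$

Expand $Z=({\rm tr}Z)\mathbf 1+\sum_Pz_PP$, where $z_P=0$ if $h(P)=\ell+1$. We have

$$
2|z_Pz_{P_s}|\le2^{(h(P)-h(P_s))/2}z_P^2+2^{(h(P_s)-h(P))/2}z_{P_s}^2 .
$$

Summing over $P$ and $s$, and using the involution, gives $\sum_{s,P}|z_Pz_{P_s}|\le2\sqrt2\sum_Pz_P^2$. This proves (9).

Suppose now that $Z\ge0$ also has rank at most half the dimension. Then $({\rm tr}Z)^2\le\frac12{\rm tr}(Z^2)$, so the right side of (9) is at most

$$
\frac{1+\kappa}2\,{\rm tr}(Z^2)=\lambda^2\,{\rm tr}(Z^2).
$$

Hölder's inequality with exponents $4,2,4$ gives

$$
\|ZG_sZ\|_1\le\|Z^{1/2}\|_4^2\,\|Z^{1/2}G_sZ^{1/2}\|_2=\big[{\rm Tr}(Z^2)\,{\rm Tr}(ZG_sZG_s)\big]^{1/2}.
$$

By concavity of the square root,

$$
\frac13\sum_s\|ZG_sZ\|_1\le\lambda\,{\rm Tr}(Z^2). \tag{10}
$$

By the spectral theorem and the triangle inequality, it suffices to prove Theorem 2 for $X=|\varphi\rangle\langle\varphi|$ with $\varphi$ a unit vector. Let $K_j$ be the Kraus operators of $\mathcal D$. Consider the maps $\xi\mapsto K_j(\varphi\otimes\xi)$ on the first $\ell$ data qubits, and let $Z_j$ be their absolute values, tensored with the identity on the last qubit. Then $\sum_jZ_j^2=\mathbf 1$, and each $Z_j$ has rank at most $2^\ell$. The polar decomposition and (10) yield

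$$
\|(\mathcal D\otimes{\rm id})(X\otimes\Gamma_\ell)\|_1\le\frac1{3\cdot2^{\ell+1}}\sum_{j,s}\|Z_jG_sZ_j\|_1\le\frac\lambda{2^{\ell+1}}\sum_j{\rm Tr}(Z_j^2)=\lambda .\qquad∎
$$
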